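# On-demand, Spot, and How Much of Each: Tight Competitive Ratios for Batch Jobs with Hard Deadlines

Claude

*Autonomous unpublished manuscript*

## Abstract

A cloud user with a deadline repeatedly decides how many on-demand instances to rent, how many spot instances to request, and what to bid. Each decision holds for a fixed interval and precedes that interval's prices. Menache, Shamir and Jain showed how to learn the best policy in a given set. This paper determines how well *any* policy can do against a clairvoyant user, assuming hard deadlines, divisible instances and no switching overhead. Let $K$ be the on-demand price divided by the lowest possible spot price. When spot prices and outages are both arbitrary, the optimal competitive ratio is $(1+o(1))\sqrt{K\ln K/8}$ as $K\to\infty$, provided that the job's length and slack are comparable and at least $\sqrt K$ intervals. For all other lengths and slacks we determine it up to an absolute constant. In contrast, the best rate-centric or deadline-centric policy in hindsight can pay $\Omega(K^{2/3})$ times the optimum. When only availability varies, we find the exact ratio for every $K$ and every positive slack, in the limit of short intervals. It is $(1+\sqrt K)/2$ if the deadline is at least twice the job length, which improves on a recent guarantee of $\sqrt K$.

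## 1 Introduction

This paper studies the worst-case cost of meeting a deadline with a mix of on-demand and spot instances. On-demand instances are reliable and expensive. Spot instances can be $K$ times cheaper, but their price moves, and they stop whenever the bid is exceeded or capacity is withdrawn.

Menache, Shamir and Jain [1] model the user's hourly decision as a triplet: an on-demand count, a spot count and a bid. They define two families of policies, *rate-centric* and *deadline-centric*, and give a learning algorithm that approaches the best member in hindsight. Such a guarantee is only as strong as that member. We therefore ask how far these families are from the best possible way of choosing triplets, and what that best way is.

The difficulty is that a spot request stakes the job's slack, since a failed request loses time that cannot be recovered. A user with no slack must rent on-demand even while spot instances are cheap. Slack can be protected by renting some on-demand instances early, or by bidding high. Either expense is wasted if the market later turns favorable.

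Earlier competitive analyses treat prices and availability separately. With bounded prices and assured supply, the optimal ratio is of order $\sqrt K$ [4, 5]. With a fixed spot price and unreliable supply, the best guarantee we know is that of the ROSS scheduler [2], which is $\sqrt K$ for loose deadlines and linear in $K$ for tight ones.

We show that the two risks together cost more than either alone. For large $K$, and for sufficiently long jobs whose slack is proportional to their length, the optimal ratio is $(1+o(1))\sqrt{K\ln K/8}$. A simple deterministic policy attains it, and randomization does not improve it. For a fixed spot price we obtain the exact ratio in the limit of short update intervals. It is of order $\sqrt K$ for every fixed positive proportion of slack, and a single randomized instance suffices to attain it. Finally, we show that the best ratio within the families of [1] is of order $K^{2/3}$ on jobs whose slack equals their length. One drop in the spot price is enough to force this.

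## 2 Background and System Model

We first describe the setting, and then recall the policies of [1].

**Jobs.** We call the interval between allocation updates an *hour*, and scale the job's parallelism bound to 1. The job needs $L$ hours of work and has deadline $D=L+S$. The size $L$ and the *slack* $S$ are positive integers, and $h=\min\{L,S\}$. As in [1], jobs do not compete for capacity, so a cost guarantee for single jobs extends to any workload by summation.

**Prices.** The on-demand price is $K>1$. The spot price is a piecewise constant path $p(\cdot)$ with values in $[1,\infty]$, where $\infty$ denotes an *outage*. The path is fixed in advance and is observed as time passes.

**Allocation updates.** At the start of hour $t$, knowing only earlier prices, a policy chooses $(o_t,s_t,b_t)$ with $o_t,s_t\ge0$, $o_t+s_t\le1$ and $b_t<\infty$. The $o_t$ on-demand instances run for the whole hour. The $s_t$ spot instances are persistent: they run, and pay the market price, whenever that price is at most $b_t$.

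The *waste* after $t$ hours is $t$ minus the work done. A policy is *feasible* if it completes the job by time $D$ on every path, with probability one. Equivalently, its waste never exceeds $S$.

**Competitive ratio.** The clairvoyant cost OPT is the minimum of $\int_E\min\{p,K\}$ over sets $E\subseteq[0,D]$ of measure $L$. A policy has ratio $r$ if its expected cost is at most $r\cdot\mathrm{OPT}$ on every path. Let $R$ be the infimum of the ratios of feasible randomized policies. Let $R_0$ be the same quantity in the *fixed-price market*, where $p\in\{1,\infty\}$.

**Premiums.** The *premium* of a price $p$ is $q=(p-1)/(K-1)$, so on-demand work has premium 1. Write alg and opt for the total premiums paid by a policy and by the clairvoyant. The policy's cost is its work plus $(K-1)\,\mathrm{alg}$, and $\mathrm{OPT}=L+(K-1)\,\mathrm{opt}$. Hence a feasible policy with ratio $r$ satisfies
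$$\mathbb E[\mathrm{alg}]\le B+r\cdot\mathrm{opt},\qquad B=\frac{(r-1)L}{K-1}. \tag{1}$$
Our policies stop at the end of the hour in which the job completes, so they do less than $L+1$ work. If such a policy always has $\mathrm{alg}\le A+r\cdot\mathrm{opt}$, then its ratio is at most
$$\max\Big\{r,\ 1+\frac{1+(K-1)A}{L}\Big\}. \tag{2}$$

**Remark.** As in [1], we ignore rounding and checkpointing overhead. Unlike [1], we require every job to be completed, and we bill spot instances for exactly the time they run. Our lower bounds use paths that are constant within each hour. They therefore do not depend on the treatment of interrupted hours, or on the clairvoyant's ability to switch mid-hour.

**Resource Allocation Policies.** Suppose that $z$ work and $m$ hours remain. The policies of [1] request $\min\{z,1\}$ instances.

A *rate-centric* policy takes a fixed fraction $\sigma$ of them on-demand and the rest spot. It switches entirely to on-demand when $(\sigma+m-1)\min\{z,1\}<z$. A *deadline-centric* policy uses only spot while $m$ exceeds a threshold, and only on-demand afterwards. In both families the bid is either *fixed* or *variable*. A variable bid is a weighted average of past prices plus a nonnegative margin.

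## 3 The Online Allocation Algorithm

We present the algorithm, derive its basic properties, and then state the guarantees.

**Algorithm Overview.** The main component is a rule for the spot share, which we call Backoff. It uses additive increase and multiplicative decrease, as in congestion control [8]. Its parameters are a horizon $n$ and an allowance $u>0$ of slack.

> **ALGORITHM 1: Backoff$(n,u)$**, run with a given bid
>
> Set $x:=1$. In each hour:
> 1. Set $x:=\min\{1,\ x+\sqrt u/n\}$.
> 2. Request $x$ spot and $1-x$ on-demand instances.
> 3. Let $f$ be the fraction of the hour in which the bid was exceeded. Set $x:=x\,\big(1-f/(1+\sqrt u)\big)$.

The full policy first builds a reserve $Y$ of slack. Accepting an expensive spot hour enlarges the reserve and lowers the bid. When only the reserve is left, the policy hands it to Backoff. Bids are written here as premiums.

> **ALGORITHM 2: Reserve Policy**
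>
> **Parameters:** $4<w<S$ and $0<\beta\le w$. Set $\sigma:=w/S$ and $Y:=w$.
>
> **Phase 1.** While $S-\text{waste}>Y$, run one hour with $\sigma$ on-demand and $1-\sigma$ spot instances at bid $b=\beta/Y$. If the spot instances paid total premium $e$ in that hour, set $Y:=Y+e/b$.
>
> **Phase 2.** Run Backoff$(L,\ Y-2\sqrt Y)$ at the fixed bid $\beta/Y$.

**Derivation of the Algorithm.** Backoff limits the rate at which slack is spent, and its on-demand work can be charged to the time during which it is outbid.

**Lemma 1.** *Suppose Backoff$(n,u)$ runs for $t\le n$ hours and is outbid for total time $F$. Its waste is at most*
$$ut/n+1+2\sqrt u\ \le\ (1+\sqrt u)^2.$$
*For every $v\in(0,\frac12]$, its on-demand work is at most $(1-2v)t+v^2nF/u$. In particular, this work is at most $nF/(4u)$.*

*Proof.* Let $x_i\in(0,1]$ be the spot share in hour $i$. That hour wastes $x_if_i$, which is $1+\sqrt u$ times the decrease of $x$ in step 3. The decreases total at most 1 plus the increases, hence at most $1+t\sqrt u/n$. This gives the first claim.

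Step 3 lowers $\ln x$ by at most $f_i/(1+\sqrt u-f_i)\le f_i/\sqrt u$. Step 1 never lowers $\ln x$, and raises it by at least $\sqrt u/(nx_i)$ if $x_i<1$. Since $\ln x$ starts at 0 and never exceeds 0,
$$\sum_{i:\,x_i<1}\frac1{x_i}\le\frac{nF}{u}.$$
Now sum the inequality $1-x_i\le1-2v+v^2/x_i$ over these hours. ∎

Once the clairvoyant has used up its own slack, each further hour in which bid $b$ is exceeded costs it at least $b$. By Lemma 1, such an hour costs Backoff about $L/(4Y)$. Keeping the product $bY$ constant therefore controls the ratio of the two.

**Lemma 2.** *Algorithm 2 is feasible, and on every path*
$$\mathrm{alg}\le\frac{wD}{S}+\beta\Big(1+\frac1w\Big)\ln\Big(1+\frac{2L}{w}\Big)+\max\Big\{1,\frac{L}{4\beta(1-2/\sqrt w)}\Big\}\,\mathrm{opt}.$$

*Proof.* Let $f_t$ be the outbid time in hour $t$, and let $a_t$ be the integral of $q/b_t$ over the rest of that hour. Put
$$g_t=f_t+a_t=\int_{t-1}^t\min\{1,q/b_t\}\le1.$$

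*Feasibility.* An hour of Phase 1 raises the waste by $(1-\sigma)f_t$ and raises $Y$ by $(1-\sigma)a_t$. Throughout the phase, therefore,
$$S-\text{waste}-Y=(1-\sigma)\Big(S-\sum g_t\Big).$$
So Phase 2 starts when $\sum g_t$ first reaches $S$. At that point at most $L$ hours remain, and $S-\text{waste}>Y-1$. Since $0<Y-2\sqrt Y\le(\sqrt{Y-1}-1)^2$, Lemma 1 bounds the waste of Phase 2 by $Y-1$.

*Cost of Phase 1.* The on-demand work is at most $\sigma D=wD/S$. An hour's increment $\delta$ of $Y$ is at most its spot work. Thus $\delta\le1$, and $Y\le w+L+1\le w+2L$ at all times. Using $y\le(1+y)\ln(1+y)$, the hour's spot premium is
$$\frac{\beta\delta}Y\le\beta\Big(1+\frac1w\Big)\ln\frac{Y+\delta}{Y}.$$
These terms telescope to at most the second term of the bound.

*Cost of Phase 2.* Let $b=\beta/Y\le1$ be its bid, and let $\sum'$ range over its hours. The spot premium is at most $b\sum'a_t$. By Lemma 1, the on-demand work is at most
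$$\frac{L\sum'f_t}{4(Y-2\sqrt Y)}\le\frac{L}{4\beta(1-2/\sqrt w)}\;b\sum{}'f_t.$$
The clairvoyant omits a set of measure $S$, and every bid used is at least $b$. Hence
$$\mathrm{opt}\ge\int_0^D\min\{q,b\}-bS\ge b\Big(\sum g_t-S\Big)\ge b\sum{}'(f_t+a_t).$$
This gives the third term. ∎

**Theoretical Guarantees.** We begin with the fixed-price market. For $r\ge1$, define
$$\Phi(r)=\begin{cases}L/(4r)&\text{if }S\ge L,\\ D^2/(16rS)&\text{if }S<L\text{ and }4rS\ge D,\\ (\sqrt D-\sqrt{rS})^2&\text{if }4rS<D.\end{cases}$$
This function is positive, continuous and decreasing. Let $\rho>1$ be the unique solution of
$$\frac{(\rho-1)L}{K-1}=\Phi(\rho).$$
It depends only on $K$ and $\lambda=S/L$, and does so continuously. For $\lambda\ge1$ it equals $(1+\sqrt K)/2$. In the middle case,
$$\rho=\frac12\left(1+\sqrt{1+(K-1)\frac{(1+\lambda)^2}{4\lambda}}\right).$$

**Theorem 1 (fixed spot price).** *For all $K,L,S$ we have $R_0\ge\rho$. If $K$ is fixed, $L\to\infty$, and $S/L$ tends to a finite positive limit, then a feasible deterministic policy has ratio $\rho+o(1)$ in the fixed-price market. So does a feasible randomized policy that requests a single whole instance in each hour.*

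For a job of fixed duration, $L\to\infty$ means that allocations are updated more and more often. The next theorem allows arbitrary prices. Its three terms reflect price uncertainty, a tight deadline, and coarse updates.

**Theorem 2 (arbitrary prices and outages).**

*(a) For all $K\ge2$ and all $L,S$, with absolute implied constants,*
$$R=\Theta\Big(\min\Big\{K,\ \sqrt{K\ln K}+\sqrt{KL/S}+K/h\Big\}\Big).$$

*(b) If $K\to\infty$ and $\sqrt{KL/S}+K/h=o(\sqrt{K\ln K})$, then*
$$R=(1+o(1))\sqrt{\frac{K\ln K}{8}}.$$

*The upper bounds are attained deterministically, by Algorithm 2 or by renting only on-demand.*

The proofs of both theorems are in the appendix.

## 4 Evaluation

We compare our guarantees analytically with those of existing policies.

### 4.1 Fixed Spot Prices

ROSS [2] schedules a single instance in continuous time, without switching overhead. Its ratio is $\sqrt K$ when $\lambda\ge\sqrt K/(1+\sqrt K)$, and $1+(K-1)(1-\lambda)$ otherwise.

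The randomized policy of Theorem 1 can be run in that model with an arbitrarily short update interval. Rounding the deadline down to a whole interval has a vanishing effect on OPT. The policy also obeys the rule of [2] that a job without slack must rent on-demand. For $K=9$, the ratios are as follows.

| Slack $S/L$ | $\ge1$ | $0.5$ | $0.25$ | $0.1$ |
|---|---|---|---|---|
| ROSS | 3 | 5 | 7 | 8.2 |
| $\rho$ | 2 | 2.08 | 2.34 | 3.01 |

For every fixed $\lambda\in(0,1)$, the dependence on $K$ improves from linear to square-root.

Theorem 3 of [2] states that no online policy improves on ROSS. Our policy shows that this cannot hold in the generality stated. The argument there represents a policy by an on-demand probability profile over time and by the moment its slack vanishes. Our on-demand probability reacts to each outage, which appears to account for the difference. Our own lower bounds require a positive update interval, however short.

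### 4.2 The Best Policy in Hindsight

The next result allows the policies of [1] to use arbitrary real parameters. A job that misses its deadline is charged at least its on-demand cost $KL$.

**Theorem 3.** *Let $K=k^3$ for an integer $k\ge2$, and let $S=L$ be a multiple of $2k$.*

*(a) There are $k+1$ such jobs and a price path with a single jump on which every rate-centric or deadline-centric policy, with fixed or variable bid, pays at least $\frac25K^{2/3}$ times the clairvoyant total.*

*(b) The rate-centric policy with $\sigma=1/k$ and fixed bid price $k^2$ has ratio at most $4K^{2/3}$.*

*Proof.* Consider a rate-centric policy with $\sigma<1$. For $z\ge1$ its switching condition is $m-z<1-\sigma$, and for $0<z<1$ it is $m=1$. It follows that the policy is feasible and that a switch is permanent.

(a) Let the price be $k^2$ up to time 0, including all history, and 1 afterwards. Let $k$ jobs arrive at time $-L$, and let one early job arrive at time $-L-L/k$. The clairvoyant pays $L$ for each of the $k$ jobs and at most $L+kL$ for the early one, so at most $(2k+1)L$ in total. We show that every policy pays at least $KL$.

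- Suppose it bids at least $k^2$ before the drop, as every variable bid does. Then the $k$ jobs finish by time 0, and each costs at least $k^2L$.
- Suppose it is rate-centric with $\sigma\ge1/(k+1)$. Then its on-demand work totals at least $\sigma(k+1)L\ge L$.
- Otherwise, the early job gets no spot work before the drop. If it has switched by then, it pays at least $KL$. If not, it has done less than $L/k$ work with $L-L/k$ hours left, and misses its deadline.

Finally, $K/(2k+1)\ge\frac25k^2$.

(b) Suppose the policy does not switch while $z\ge1$. It then pays at most $2L\sigma K=2k^2L$ for its regular on-demand share, $k^2L$ for spot work, and $K\le k^2L$ for the last fraction of an hour. Since $\mathrm{OPT}\ge L$, the ratio is at most $4k^2$.

Otherwise, its outbid time $F$ at the switch satisfies $(1-\sigma)(F+1)>L$. Hence $F-S\ge L/k-1\ge L/(2k)$, and $\mathrm{OPT}\ge k^2(F-S)\ge kL/2$. The policy pays at most $KL$, so the ratio is at most $2k^2$. ∎

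For $L\ge\sqrt K$, Theorem 2 shows that Algorithm 2 is cheaper on this workload than every member of both families, by a factor $\Omega(K^{1/6}/\sqrt{\ln K})$. The learning algorithm of [1] accepts any finite policy set, so Algorithm 2 can be added to its candidates.

## 5 Related Literature

Our allocation model comes from [1]. Wu, Loiseau and Hyytiä [7] design further parameterized policies within its learning framework.

Wu et al. [3] study hard deadlines under varying availability and propose Uniform Progress, which spreads work evenly over time. The closest work to ours is that of Bhuyan et al. [2]. Buying on-demand work early to protect slack appears there and in the rate-centric policies of [1]. An adversary that offers spot capacity only while the user is on-demand is used in [2] against deterministic schedulers. The $\sigma$-test in our appendix is a fractional version of it.

Price uncertainty alone is the subject of online search and one-way trading [4], $k$-search [5], and its extension to switching costs [6]. In these problems a purchase is always possible at a bounded, observed price, so waiting never removes access to a later bargain. Thresholds that depend on past purchases are standard there and in online knapsack [9], as are lower bounds built from monotone price sequences. Replacing a randomized policy by its expected allocation follows [4]. The update rule in Backoff is of the type analyzed by Chiu and Jain [8] for congestion avoidance.

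## 6 Conclusion

We determined, up to an absolute constant, the optimal competitive ratio for combining on-demand instances and spot bids under a hard deadline. We also found its leading constant when price uncertainty dominates, and its exact value for a fixed spot price in the limit of frequent updates. The exact ratio under arbitrary prices remains open for moderate $K$, where Theorem 2 is not sharp. Switching overheads and the option to drop jobs are natural extensions.

## A Proof of Theorem 1

In the fixed-price market, opt is the positive part of the total outage time minus $S$.

### A.1 Lower bound

Fix a feasible policy with ratio $r\ge1$, and let $B$ be as in (1). Here and in Appendix B.2, allocations, work, waste and premiums denote expectations. In particular, $o_t$ is a deterministic function of earlier prices. A path built hour by hour from the values $o_t$ is therefore a fixed path, independent of the policy's coin flips.

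Call an hour *cheap* if its premium is 0. For $0<\sigma<1$, the *$\sigma$-test* makes hour $t$ cheap if $o_t\ge\sigma$, and makes it an outage otherwise.

**Lemma 3.** *Suppose $T$ hours remain and the waste is at least $S-u$. Apply the $\sigma$-test to these hours. Let $F$ be the number of outages among them and $O$ their on-demand work. Then*
$$F\le\frac u{1-\sigma},\qquad O\ge\sigma(T-F),\qquad O-rF\ge\sigma T-\frac{ru}{1-\sigma}.$$

*Proof.* Each outage wastes $1-o_t>1-\sigma$, and by feasibility the outages waste at most $u$ in total. This gives the first bound. The cheap hours give the second. The outages contain at least $F-u$ on-demand work, so
$$O-rF\ge\sigma T-u-(r-1+\sigma)F.$$
Substituting the first bound gives the third. ∎

*The first two cases of $\Phi$.* Take any $\sigma\in[\frac1{4r},\frac12]$, and apply the $\sigma$-test until $S$ outages have occurred. If that never happens, then $\mathrm{opt}=0$ and at least $L$ hours are cheap, so $B\ge\sigma L$.

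Otherwise, suppose $T$ hours remain, and let $y\le\sigma S$ be the on-demand work in the $S$ outages. There have been $L-T$ cheap hours, and the waste is at least $S-y$. Continuing with cheap hours gives
$$B\ge\sigma(L-T)+y.$$
Continuing instead with the $\frac12$-test makes opt equal to the number of new outages. By Lemma 3,
$$B\ge\sigma(L-T)+y+T/2-2ry.$$
Combining these with weights $1-2\sigma$ and $2\sigma$ gives $B\ge\sigma L-(4r\sigma-1)y$. So in every case
$$B\ge\sigma D-4r\sigma^2S.$$
The choice $\sigma=1/(4r)$ shows, for all $L$ and $S$, that
$$B\ge L/(4r). \tag{3}$$
If $S<L$ and $4rS\ge D$, then $\sigma=D/(8rS)$ is admissible and gives $B\ge D^2/(16rS)$.

*The case $4rS<D$.* Apply the $\sigma$-test throughout, with $1-\sigma=\sqrt{rS/D}$. If there are at least $S$ outages, Lemma 3 with $u=S$ gives
$$B\ge\sigma D-\frac{rS}{1-\sigma}+rS=\sigma D-\frac{\sigma rS}{1-\sigma}=\Phi(r).$$
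If there are fewer, then $B\ge\sigma L=\sigma D-\sigma S\ge\Phi(r)$.

Thus $B\ge\Phi(r)$ in all cases, which is equivalent to $r\ge\rho$.

### A.2 Upper bound

Put $r=\rho$ and always bid price 1. By (2), it suffices to give a feasible policy with
$$\mathrm{alg}\le(1+o(1))\big(\Phi(r)+r\cdot\mathrm{opt}\big).$$

*The case $4rS<D$.* Run Backoff$(D,u)$ with $u=(\sqrt S-1)^2$. By Lemma 1 it wastes at most $S$. Its outbid time is at most $S+\mathrm{opt}$, so the choice $v=\sqrt{rS/D}$ gives
$$\mathrm{alg}\le D-2\sqrt{rSD}+\frac Su\,r(S+\mathrm{opt})\le\frac Su\big(\Phi(r)+r\cdot\mathrm{opt}\big).$$

*The case $4rS\ge D$.* Set
$$n=L+h,\qquad\gamma=\frac n{4rh}\le1,\qquad\varepsilon=\frac{16r(1+\sqrt h)}n=o(1),\qquad u=(1-\varepsilon)h.$$
At the start of each hour, let $F$ be the outage time so far. The policy has three stages.

1. While $F<S-h$, request only spot instances.
2. While $S-h\le F<S$, run Backoff$(n,u)$ on a fraction $\gamma$ of the capacity, and request spot instances on the rest.
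3. Once $F\ge S$, run a fresh copy of Backoff$(n,\gamma u)$ on the whole capacity.

The outage times in the three stages are at most $S-h+1$, $h+1$ and opt, respectively. The last two stages together last at most $D-(S-h)=n$ hours. By Lemma 1, the total waste is at most
$$(S-h+1)+(1-\gamma)(h+1)+\gamma u+2(1+2\sqrt h)\ \le\ S-\varepsilon\gamma h+4+4\sqrt h\ =\ S.$$
The same lemma gives
$$\mathrm{alg}\le\frac{\gamma n(h+1)}{4u}+\frac{n\cdot\mathrm{opt}}{4\gamma u}=\frac{1+1/h}{1-\varepsilon}\cdot\frac{n^2}{16rh}+\frac{r\cdot\mathrm{opt}}{1-\varepsilon}.$$
Since $n^2/(16rh)=\Phi(r)$, the claim follows.

*A single instance.* Let $\Delta=\lceil L^{2/3}\rceil$. Simulate the deterministic policy for size $L+\Delta$ and slack $S-\Delta$. It has $o_t+s_t=1$ while it runs. In each hour, independently, request a spot instance with probability $s_t$ and an on-demand instance otherwise. Fall back to on-demand permanently if the real waste exceeds $S-1$ at the end of an hour, or if the simulation finishes first. This policy is always feasible.

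Consider the random allocations over the whole simulation, ignoring the fallback and early completion. Their expected cost equals the simulated cost. Their work differs from the simulated work by a sum of at most $D$ independent centered variables, each bounded by 1. By Kolmogorov's maximal inequality, all partial sums stay within $\Delta-1$, except with probability at most $D/(\Delta-1)^2=o(1)$.

When they do, the fallback is never used. When they do not, the cost is still at most $K(L+1)$. By continuity of $\rho$ in $S/L$, the expected cost is therefore at most
$$(\rho+o(1))(\mathrm{OPT}+K\Delta)+o(L)=(\rho+o(1))\,\mathrm{OPT}.\qquad∎$$

## B Proof of Theorem 2

### B.1 Upper bounds

For $r\ge1$ and $w_0\ge16$, set $\beta=L/(4r)$ and $w=\max\{\beta,w_0\}$. Then $2L/w\le8r$, and
$$\frac{wD}{SL}\le\frac{1+L/S}{4r}+\frac{2w_0}h.$$
If $w<S$, Lemma 2 and (2) give
$$R\le\max\left\{\frac r{1-2/\sqrt{w_0}},\ \ 2+\frac K{4r}\Big(1+\frac LS+\big(1+\tfrac1{w_0}\big)\ln(1+8r)\Big)+\frac{2Kw_0}h\right\}. \tag{4}$$
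If $w\ge S$, the second expression is at least $K$. Renting only on-demand has ratio $K$, so (4) holds in this case too.

For (a), take $w_0=16$ and $r=\sqrt{K\ln K}+\sqrt{KL/S}$. If $r\le K$, then $\ln(1+8r)=O(\ln K)$, and (4) is $O(r+K/h)$. Together with $R\le K$, this gives the bound.

For (b), take $r=\sqrt{K\ln K/8}$, and let $w_0\to\infty$ slowly enough that $Kw_0/h=o(r)$. We have $L/S=o(\ln K)$ and $\ln(1+8r)=(\frac12+o(1))\ln K$. Both expressions in (4) are thus $(1+o(1))r$.

### B.2 Lower bounds

Fix a feasible policy with ratio $r$. We may assume $r\le K$, so that $B\le rL/K$.

*Tight deadlines.* Appendix A.1 gives $B\ge\Phi(r)\ge\min\{L/4,\ L^2/(16rS)\}$. Hence
$$r\ge\tfrac14\min\{K,\sqrt{KL/S}\}. \tag{5}$$

*Coarse updates.* Take $S$ outages followed by cheap hours, so that $\mathrm{opt}=0$. Hour $S+1$ could also have been an outage, so feasibility requires at least one unit of on-demand work in the first $S+1$ hours. Thus $B\ge1$.

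Next, apply the $\frac1{S+1}$-test throughout. Each outage wastes more than $S/(S+1)$, so there are at most $S$ of them. Then $\mathrm{opt}=0$ and $B\ge L/(S+1)$. The two bounds give
$$r\ge K/(2h). \tag{6}$$

*Falling prices.* The logarithm comes from a descending staircase of prices. On every step the policy must buy slack, since an outage might follow.

**Lemma 4.** *For every $\varepsilon\in(0,\frac1{10}]$,*
$$r^2\ge\frac{(1-5\varepsilon)K}4\,\ln\frac{\varepsilon hK}{5rL}.$$

*Proof.* We may assume that the logarithm is positive. Put $u_i=B(1+\varepsilon)^i$, and let $N$ be the largest integer with $u_N\le\varepsilon h/4$. By maximality,
$$N\varepsilon\ge\ln\frac{\varepsilon h}{4B}-\varepsilon\ge\ln\frac{\varepsilon hK}{5rL}>0. \tag{7}$$
For $i=1,\dots,N$, step $i$ of the staircase lasts $\lceil2u_i\rceil$ hours and has premium
$$q_i=\frac{(1-4\varepsilon)L}{4ru_i}.$$
By (3), $q_i\le1$. Since $u_i\ge B\ge1$, the staircase lasts at most $3\sum_iu_i\le3u_N(1+\varepsilon)/\varepsilon\le S$ hours.

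Let $W_i$ be the work done by the end of step $i$, with $W_0=0$. We claim that $W_i\ge u_i-B$.

Suppose not, and follow step $i$ with outages through hour $S$. If the last $L$ hours were cheap, opt would be 0. So by (1), the policy does at most $B$ on-demand work during these outages. Its total work by hour $S$ is therefore some $u<u_i$, and its waste is $S-u$.

Now apply the $\frac12$-test to the last $L$ hours. By Lemma 3, it produces $F<2u_i$ outages, and
$$\mathrm{alg}\ge(L-F)/2>L/2-u_i\ge L/2-\varepsilon L.$$
The clairvoyant can use the $L-F$ cheap hours together with $F$ hours of step $i$. Hence
$$B+r\cdot\mathrm{opt}\le\varepsilon L+2ru_iq_i=L/2-\varepsilon L.$$
This contradicts (1) and proves the claim.

Finally, run the whole staircase and follow it with cheap hours, so that $\mathrm{opt}=0$. Every unit of work in step $i$, spot or on-demand, has premium at least $q_i$. The $q_i$ decrease, so summation by parts and the claim give
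$$B\ge\sum_{i=1}^Nq_i(W_i-W_{i-1})\ge\sum_{i=1}^Nq_i(u_i-u_{i-1})=N\varepsilon\,\frac{1-4\varepsilon}{1+\varepsilon}\cdot\frac L{4r}.$$
The lemma follows from (7), from $B\le rL/K$, and from $(1-4\varepsilon)/(1+\varepsilon)\ge1-5\varepsilon$. ∎

Suppose that $K\ge e^{10}$ and $L/S\le\ln K$, and take $\varepsilon=1/\ln K$. Either $r>\sqrt{K\ln K}$, or the logarithm in Lemma 4 is at least $\ln\big(\sqrt K/(5\ln^{5/2}K)\big)$. In both cases, uniformly in $L$ and $S$,
$$r^2\ge\frac K8\big(\ln K-O(\ln\ln K)\big).$$
This proves the lower bound in (b).

It also shows that $r=\Omega(\sqrt{K\ln K})$ when $K$ is large and $L/S\le\ln K$. The same bound follows from (5) when $L/S>\ln K$, and from $r\ge1$ when $K$ is bounded. Combining it with (5) and (6) proves (a). ∎
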